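# Tight Bounds for Private and Greedy Max-Sum Diversification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-sum diversification (MSD) asks for a feasible set maximizing $\phi=f+d$, where $f$ is monotone submodular and $d$ is a sum of pairwise distances. We determine what differentially private algorithms can achieve when $\phi$ has bounded sensitivity on feasible sets. With polynomially many oracle calls, they can recover fractions $\alpha$ of the relevance and $\beta$ of the diversity if and only if $\alpha\le1-1/e$, $\beta\le1/2$ and $\alpha+\beta\le1$. Privacy therefore has a multiplicative cost: for $\ell_1$ distances the optimal ratio drops from $1-1/e$ to $1/2$, whatever additive error is allowed. We also find the asymptotic approximation ratio of the plain greedy algorithm. It is the root $\rho=0.4820\ldots$ of $(1-\rho)^4=2-4\rho$, whereas the previous guarantee was $1-2/e\approx0.264$.

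## 1 Introduction

A useful summary contains relevant items that differ from one another. MSD expresses both goals in one objective. Borodin et al. [2] obtained a $1/2$-approximation by running greedy on the auxiliary score $f/2+d$. Zadicario and Milo [1] introduced the problem under differential privacy (DP), assuming that one record has little influence on $\phi$. Their fastest algorithm, DP-OSG, is greedy on $\phi$ itself, and they proved that it achieves about $1-2/e$.

Whether an algorithm uses $\phi$ alone or its two summands matters for privacy as well as for utility.

**Example 1.1.** We select two of the items $1,2,3$. Two neighboring datasets have the same objective $\phi(S)=M(3|S|+\mathbf 1[1\in S])$. In the first, item 2 is at distance $M$ from the other two, which coincide. In the second, item 3 plays this role. Both times $f=\phi-d$ is monotone submodular. As $M$ grows, noisy greedy selection on $f/2+d$ returns $\{1,2\}$ on one dataset and $\{1,3\}$ on the other, with probability tending to one. It is not private, although $\phi$ has sensitivity zero.

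The non-oblivious algorithms of [1] thus need a sensitivity bound on the summands too. This holds in the experiments of [1], where $d$ is public. It can fail when both summands are fitted to data, since a stable objective may have an unstable decomposition. We ask how well a private algorithm can do when only the objective is stable, and how well plain greedy really does.

### 1.1 Our Results

| Setting | Previously | This work |
|---|---|---|
| Private, subexponentially many calls | $1/2-\gamma$ achievable [1] | $1/2$ is optimal, unconditionally |
| $\ell_1$ distances, polynomial time | $1-1/e-o(1)$ without privacy [5] | exactly $1/2$ with privacy |
| Plain greedy, $k\to\infty$ | at least $0.264$ [1] | exactly $0.4820\ldots$ |
| Private, $O_\gamma(n)$ calls | $1-2/e-\gamma-1/k$ [1] | $1/2-\gamma$ |

**The private trade-off.** Call $(\alpha,\beta)$ *attainable* if a private algorithm making polynomially many calls achieves about $\alpha f(O)+\beta d(O)$ for every feasible $O$. Section 4 gives the formal definition.

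**Theorem 1.2.** *Under cardinality constraints, and under general matroid constraints, a nonnegative pair $(\alpha,\beta)$ is attainable if and only if*
$$\alpha\le 1-1/e,\qquad \beta\le 1/2,\qquad \alpha+\beta\le 1 .$$

The two new inequalities hold even against algorithms that read all distances, make $2^{\Omega(n)}$ calls to $f$ on arbitrary sets, and use $\varepsilon=\Omega(n)$. The matching algorithm for cardinality constraints makes $O_\gamma(n)$ calls, which also answers the linear-query question of [1].

**Plain greedy.** This algorithm repeatedly adds the element with the largest marginal gain in $\phi$. Let $\rho_k$ be its worst-case ratio at cardinality $k$, and let $\rho$ be the unique root of $(1-\rho)^4=2-4\rho$ in $(0,1)$.

**Theorem 1.3.** *For $k\ge4$ we have $\rho_k\ge\rho-\frac1{50(k-1)}$. Moreover, $\lim_{k\to\infty}\rho_k=\rho$.*

So plain greedy misses $1/2$, but only by $0.018$. The analysis extends to DP-OSG.

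## 2 Related Work

**Non-Private Diversification.** Birnbaum and Goldman [3] used a factor-revealing linear program to show that greedy achieves $1/2$ when $f=0$. We follow that general method. Borodin, Le and Ye [4] proved a ratio of about $1/5.95$ for plain greedy on a class containing MSD. Algorithms that handle $f$ and $d$ separately approach $1-1/e$, in polynomial time for negative-type distances such as $\ell_1$ [5], and in quasi-polynomial time for general metrics [6].

**Private Maximization.** For monotone submodular functions under a cardinality constraint, privacy preserves the ratio $1-1/e$ and costs only an additive term [7, 8, 9]. Theorem 1.2 shows that this does not extend to MSD.

**Hardness and Lower Bounds.** The known $1/2$ barrier for MSD is conditional on planted-clique assumptions [2, 6] and does not apply to $\ell_1$. Beimel et al. [10] proved inapproximability under a cryptographic privacy notion that also requires equivalent inputs to give indistinguishable outputs. We borrow hidden sets and gradual smoothing from value-oracle lower bounds [11, 12]. Our interlocking partitions resemble the information structure of Rubinstein's e-mail game [13].

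## 3 Preliminaries

**Notation.** The ground set $V$ has size $n$. The function $f$ is monotone submodular with $f(\emptyset)=0$. For a pseudometric $d$, let $d(S)=\sum_{\{u,v\}\subseteq S}d(u,v)$ and $d(S,T)=\sum_{u\in S,v\in T}d(u,v)$. The diversity weight is absorbed into $d$. We write $\phi(v\mid S)=\phi(S+v)-\phi(S)$ and $x_+=\max\{x,0\}$. The optimal value is $\mathrm{OPT}$.

**Lemma 3.1** ([2]; see [1, Section 5]). *If $|O|=k\ge2$, $|S|<k$ and $C=O\setminus S$, then $d(C,S)\ge\frac{|S||C|}{k(k-1)}d(O)$.*

**Differential Privacy.** Datasets are neighbors if they differ in one record. An algorithm is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$ for all neighbors and events.

The exponential mechanism [14] selects among $N$ scores of sensitivity $\Delta$. It is $\varepsilon_0$-DP and loses $O(\Delta\log N/\varepsilon_0)$ in expectation. It can be implemented by adding independent mean-zero Gumbel noise of scale $2\Delta/\varepsilon_0$ and taking the maximum. For $\varepsilon<1$, $T$ adaptive selections with $\varepsilon_0=\Theta(\varepsilon/\sqrt{T\log(2/\delta)})$ are $(\varepsilon,\delta)$-DP [15].

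## 4 Problem Formulation

The ground set and the constraint are public. A *family* assigns an instance $(f_D,d_D)$ to each dataset $D$. It has *sensitivity* $\Delta$ if $|\phi_D(S)-\phi_{D'}(S)|\le\Delta$ for all neighbors and all feasible $S$. An algorithm has separate oracles for $f_D$ and $d_D$, and must be private on every family of sensitivity $\Delta$.

**Remark 4.1.** The definition in [1] ranges over all subsets of $V$, although the algorithms there evaluate only feasible sets. We assume the bound on feasible sets only. This already lets the exponential mechanism achieve ratio 1 in exponential time. Our algorithms work under either definition, while our lower bound uses the present one.

**Definition 4.2.** A pair $(\alpha,\beta)$ is *attainable* if, for all $\gamma,\varepsilon,\delta>0$, some $(\varepsilon,\delta)$-DP algorithm with polynomially many calls returns a feasible $S$ such that, for all feasible $O$,
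$$\mathbb E\,\phi(S)\ge\alpha f(O)+\beta d(O)-\gamma\,\mathrm{OPT}-\Delta\cdot\mathrm{err}.$$
Here $\mathrm{err}$ may be any finite function of $n,k,\gamma,\varepsilon,\delta$.

In the upper bounds, we may assume by monotonicity that $O$ is a base, of size $k\ge2$. We write $a=f(O)$ and $b=d(O)$.

## 5 Plain Greedy for Cardinality Constraints

> **Algorithm 1: Greedy$(q)$**, with sampling rate $q\in(0,1]$.
>
> $\mathrm{Step}(S)$: Sample $\lceil q|V\setminus S|\rceil$ elements of $V\setminus S$ uniformly. Return the sampled $v$ maximizing $\phi(v\mid S)+X(v)$, where $X$ is fresh mean-zero Gumbel noise of scale $4\Delta/\varepsilon_0$.
>
> Set $S_0=\emptyset$. For $i=0,\dots,k-1$, set $v_i=\mathrm{Step}(S_i)$ and $S_{i+1}=S_i+v_i$. Return $S_k$.

With $q=1$ and no noise, this is plain greedy. With $q=\min\{1,\log(1/\gamma)/k\}$ and $n\ge2k$, it is DP-OSG. Put
$$\zeta=\mathbb E\max_{v\in V}X(v)_+=O(\Delta\log n/\varepsilon_0),\qquad \xi=\frac{1-q}{qk}.$$
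Let $\eta=0$ if $q=1$, and $\eta=k/(n-k)$ otherwise.

**Theorem 5.1.** *For $k\ge4$,*
$$\mathbb E\,\phi(S_k)\ge\Big(\rho-\frac1{50(k-1)}-2\xi-\eta\Big)\mathrm{OPT}-k\zeta .$$

The analysis in [1] compares each greedy choice with the optimum. We also compare greedy choices with one another. If the gain rises between two steps, the two chosen elements are far apart. Together they are then far from every earlier element. Since greedy passed over them earlier, their relevance must be small.

### 5.1 Inequalities for the Greedy Sequence

**Lemma 5.2.** *If $|S|=i<k$ and $v=\mathrm{Step}(S)$, then*
$$k\,\mathbb E[\phi(v\mid S)+X(v)]\ge(a-f(S))_++\frac{i\,b}{k-1}-(a+b)(1-q)^{k-i}.$$

*Proof.* Given the sample, the expected noisy maximum is at least the true maximum, which is nonnegative. The sample misses $C=O\setminus S$ with probability at most $(1-q)^{|C|}\le(1-q)^{k-i}$. Otherwise, a random sampled element of $C$ is uniform in $C$. By submodularity and Lemma 3.1, its expected gain is at least $\frac1k[(a-f(S))_++\frac{ib}{k-1}]$. The bracket is at most $a+b$. ∎

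Let $X_i$ be the noise in step $i$, and define
$$g_i=\mathbb E\big[(\phi(v_i\mid S_i)+X_i(v_i))_+\big],\qquad p_i=\mathbb E f(v_i\mid S_i).$$
The first sentence of the last proof also gives $\mathbb E X_i(v_i)\ge0$. Hence $g_i-\zeta\le\mathbb E\,\phi(v_i\mid S_i)\le g_i$.

**Lemma 5.3.** *For $0\le i\le k-2$ and $0\le j\le i+1$,*
$$\frac{p_i+p_{i+1}}2+\frac j2(g_{i+1}-g_i)\le(1+\eta)g_j+\eta g_i .$$

*Proof.* We first show that, for $j\le i<k$,
$$\mathbb E\big[(\phi(v_i\mid S_j)+X_i(v_i))_+\big]\le\big(1+\eta(i-j)/k\big)g_j.\tag{1}$$
For $q=1$, this holds because $V\setminus S_i\subseteq V\setminus S_j$ and the noise is fresh.

For $q<1$, fix the history up to $S_i$. Let $H(m)$ be the expected maximum of $(\phi(v\mid S_j)+X(v))_+$ over a uniform $m$-subset of $V\setminus S_i$. If $m$ is the sample size in step $i$, the left side of (1) is conditionally at most $H(m)$. Subsampling shows that $H(m')\ge(m'/m)H(m)$ for $m'\le m$.

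An independent rerun of step $j$ samples at least $m$ elements. Of the first $m$, an expected $m\frac{n-i}{n-j}$ lie in $V\setminus S_i$, and given their number they form a uniform subset. The positive part of the rerun's maximum therefore has mean at least $\frac{n-i}{n-j}H(m)$. Averaging over the history proves (1).

Let $r=\mathbb E\,d(v_i,v_{i+1})$. Submodularity gives $\phi(v_{i+1}\mid S_{i+1})\le\phi(v_{i+1}\mid S_i)+d(v_i,v_{i+1})$. By (1),
$$g_{i+1}-g_i\le r+\eta g_i/k.\tag{2}$$
For $j\le i$, submodularity and the triangle inequality through each point of $S_j$ give
$$f(v_i\mid S_i)+f(v_{i+1}\mid S_{i+1})+j\,d(v_i,v_{i+1})\le\phi(v_i\mid S_j)+\phi(v_{i+1}\mid S_j).$$
By (1), $p_i+p_{i+1}+jr\le2(1+\eta)g_j$. With (2), this proves the claim for $j\le i$.

For $j=i+1$, the triangle inequality gives $p_i+p_{i+1}+(i+1)r\le g_i+g_{i+1}$. If $g_{i+1}\ge g_i$, apply (2). Otherwise, the left side of the claim is at most $\frac{g_i+g_{i+1}}2+\frac{g_{i+1}-g_i}2=g_{i+1}$. ∎

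### 5.2 An Exact Certificate

Put $w=1-\rho$, so that $w^4/2=w-\rho$. Define
$$\kappa=\rho/w,\quad\theta=w^2/\rho,\quad s=w^3/\rho,\quad\tau=1-w^2 .$$
These are approximately $0.931$, $0.557$, $0.288$ and $0.732$. Substitution gives
$$\begin{gathered}\kappa^2\theta=\rho,\qquad \kappa^2+\tfrac{\rho\theta}2=1,\qquad \kappa^2s+\tfrac{1-\tau^2}2=\rho,\\ \rho\big(1-\tfrac{\theta s}2\big)=\tau-s,\qquad \kappa\big(1-\tfrac{\theta s}2\big)=1-\tfrac s2 .\end{gathered}\tag{3}$$
On $[0,s]$, let $u(t)=\theta t$ and $\omega(t)=\rho$. On $[s,\tau]$, define them by
$$1-\frac{u(t)}2=\sqrt{\Big(1-\frac s2\Big)^2+\frac{(\tau-t)^2}{2\kappa^2}},\qquad \omega(t)=\frac{\tau-t}{1-u(t)/2}.$$
By (3), both functions are continuous at $s$. Differentiation gives $\omega=\kappa^2u'$ and $0\le-\omega'\le2$. The function $u$ increases from $0$ to $s$, with $u(t)\le t$.

**Lemma 5.4.** *Let $g$ be Lipschitz, let $p$ be bounded and measurable, and put $P(t)=\int_0^tp$. For all reals $a,b$,*
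$$\begin{aligned}\int_0^1 g-\rho(a+b)={}&\int_0^\tau\omega(t)\Big[g(u(t))-p(t)-\tfrac{u(t)}2g'(t)\Big]dt\\&+\int_s^\tau(-\omega'(t))\big[g(t)+P(t)-a-bt\big]dt+\int_\tau^1\big[g(t)-bt\big]dt .\end{aligned}$$

*Proof.* A change of variables gives $\int_0^\tau\omega\,g(u)=\kappa^2\int_0^sg$. Integrate the term in $g'$ by parts, noting that $\omega u$ vanishes at $0$ and $\tau$. The coefficient of $g$ on the right is then $\kappa^2+\rho\theta/2=1$ on $[0,s]$. It is $-(\omega(1-u/2))'=1$ on $[s,\tau]$, and $1$ on $[\tau,1]$.

The terms in $p$ and $P$ cancel by parts. The coefficient of $a$ is $-\omega(s)=-\rho$. The coefficient of $b$ is $-\int_0^\tau\omega-\frac{1-\tau^2}2=-\kappa^2s-\frac{1-\tau^2}2=-\rho$. ∎

*Proof of Theorem 5.1.* Let $O$ be optimal, and put $b'=\frac k{k-1}b$ and $\Sigma=\sum_{i<k}g_i$. Define $g$ and $z$ by linear interpolation of
$$g(i/k)=kg_i,\quad z(i/k)=(a+b)(1-q)^{k-i}\quad(i<k),\qquad g(1)=b',\quad z(1)=0 .$$
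Then $\int g=\Sigma-g_0/2+b'/(2k)$ and $\int z\le\xi(a+b)$.

For $i\le k-2$, set $p=k(p_i+p_{i+1})/2$ on $[\frac ik,\frac{i+1}k)$. This covers $[0,\tau]$ because $k\ge4$. For $i<k$,
$$P(i/k)=\mathbb Ef(S_i)+(p_i-p_0)/2\ge\mathbb Ef(S_i)-g_0/2 .$$

Apply Lemma 5.4 with $b'$ in place of $b$. Interpolating Lemma 5.3 in $j$ shows that the first bracket is at least $-\eta g(u(t))-\eta kg_{\lfloor kt\rfloor}$. So the first integral is at least $-2\eta\Sigma$. By Lemma 5.2 and interpolation, the other brackets are at least $-g_0/2-z$ and $-z$. Therefore
$$\Sigma-\frac{g_0}2+\frac{b'}{2k}\ge\rho(a+b')-2\eta\Sigma-\frac{\rho g_0}2-2\xi(a+b).$$
Rearranging,
$$(1+2\eta)\Sigma\ge(\rho-2\xi)(a+b)-\big(\tfrac12-\rho\big)\tfrac b{k-1}.$$
The theorem follows from $0<\frac12-\rho<\frac1{50}$ and $\mathbb E\,\phi(S_k)\ge\Sigma-k\zeta$. ∎

### 5.3 A Matching Instance

*Proof of Theorem 1.3.* Theorem 5.1 gives the lower bound. For the upper bound, take any sequence $1>t_0\ge t_1\ge\cdots\to0$ and define
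$$c_0=\frac{t_0t_1}{2(1-t_0)},\qquad c_{j+1}=c_j+2^{-j-1}t_{j+1},\qquad \lambda_j(t)=c_j+2^{-j}t .$$
The lines $\lambda_j$ and $\lambda_{j+1}$ cross at $t_{j+1}$, and $c_0=c_1t_0$. Put $b=1+c_1$.

On $[t_{j+1},t_j)$, set $g=\lambda_j$ and $p=c_{j+1}$. On $[t_0,1]$, set $g=bt$ and $p=0$. Then $g$ is continuous and increasing, and equals $\sup_j\lambda_j$ on $[0,t_0]$. Put $a=P(t_0)$. We claim that
$$g(t)\ge a-P(t)+bt,\quad\text{with equality for }t\ge t_1.\tag{4}$$
Equality is clear for $t\ge t_0$. On $[t_{j+1},t_j)$, the difference of the two sides has derivative $2^{-j}+c_{j+1}-c_1-1$. This is zero for $j=0$ and nonpositive for $j\ge1$, which proves (4).

*The instance.* Suppose that all $t_j$ are multiples of $1/k$. The ground set consists of $v_0,\dots,v_{k-1}$ and a further set $O$ of size $k$. Put $v_i$ in block $j$ if $i/k\in[t_{j+1},t_j)$, and in the tail if $i/k\ge t_0$. In units of $1/k^2$, the distances are:

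- $2^{-j}$ within block $j$, and $2^{-j-1}$ between blocks $j<j'$;
- $2b$ within $O$;
- $b$ for all remaining pairs.

A triangle of block elements has its two longest sides equal, or has sides $2^{-j},2^{-j-1},2^{-j-1}$. Since $b\ge1$, all other triangles are valid too.

Let $f$ measure covered area in a rectangle of area $a$. The elements of $O$ partition it into $k$ equal horizontal strips. The $v_i$ partition it into vertical strips of areas $p(i/k)/k$.

*The greedy run.* Suppose that greedy has chosen $v_0,\dots,v_{i-1}$, and let $t=i/k$. In units of $1/k$, the gains are:

- $c_{j+1}+2^{-j-1}t_{j+1}+2^{-j}(t-t_{j+1})=g(t)$ in the current block $j$;
- $\lambda_{j'+1}(t)\le g(t)$ in a block $j'$ not yet reached;
- $bt\le g(t)$ in the tail, with equality for $t\ge t_0$;
- $a-P(t)+bt\le g(t)$ in $O$.

So $v_i$ is a greedy choice. Arbitrarily small modular bonuses, decreasing in $i$, make it the unique choice. Greedy obtains $\frac1k\sum_ig(i/k)\le\int g$, while $\phi(O)=a+(1-1/k)b$.

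*The limit.* Take $t_0=\tau$ and $t_j=s\theta^{j-1}$ for $j\ge1$. Then $u$ maps $[t_{j+1},t_j]$ onto $[t_{j+2},t_{j+1}]$. On the former interval, $p+ug'/2=\lambda_{j+1}(u)=g(u)$. Together with (4), this makes all three brackets of Lemma 5.4 vanish. Hence $\int g=\rho(a+b)$.

Finally, round each $t_j$ down to a multiple of $1/k$. As $k\to\infty$, the resulting values of $a$, $b$ and $\int g$ converge to the unrounded ones by dominated convergence. Thus $\limsup\rho_k\le\rho$. ∎

## 6 Private Algorithms with the Optimal Trade-off

Define
$$\mathcal V(a,b)=\max\Big\{\big(1-\tfrac1e\big)a+\tfrac be,\ \tfrac{a+b}2\Big\}.$$
Every pair in Theorem 1.2 is dominated by a convex combination of $(1-\frac1e,\frac1e)$ and $(\frac12,\frac12)$. The next theorem therefore proves that all these pairs are attainable.

**Theorem 6.1.** *For $\gamma\le1/3$ and $\varepsilon<1$, there are polynomial-time $(\varepsilon,\delta)$-DP algorithms that evaluate only $\phi$, only on feasible sets, and satisfy for every feasible $O$*
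$$\mathbb E\,\phi(S)\ge\mathcal V(f(O),d(O))-3\gamma\,\mathrm{OPT}-\tilde O_\gamma\big(\Delta k^{3/2}/\varepsilon\big).$$
*Here $\tilde O$ hides logarithms in $n$ and $1/\delta$. This holds for every matroid of rank $k$. For a cardinality constraint, $O(n\gamma^{-1}\log^2\gamma^{-1})$ calls suffice.*

### 6.1 Cardinality Constraints

> **Algorithm 2.** Set $q=\min\{1,\frac{\log(1/\gamma)}{\gamma k}\}$ and $k'=\lceil(1-\gamma)k\rceil$.
> 1. Run Greedy$(q)$ and set $T=S_{k'}$.
> 2. Repeat $\lceil k\log(1/\gamma)\rceil$ times: delete a uniform element of $T$, then add $\mathrm{Step}(T)$.
> 3. Select $S_k$ or $T$ by the exponential mechanism with score $\phi$.

*Proof.* There are $O(k\log\gamma^{-1})$ private selections, each making $O(qn+1)$ calls. Composition gives privacy, with $k\zeta=\tilde O_\gamma(\Delta k^{3/2}/\varepsilon)$.

Let $\Phi_i=\mathbb E\,\phi(S_i)$. Lemma 5.2 and $f\le\phi$ give
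$$\Phi_{i+1}\ge\big(1-\tfrac1k\big)\Phi_i+\tfrac ak+\tfrac{ib}{k(k-1)}-\tfrac{a+b}k(1-q)^{k-i}-\zeta .$$
Since $\sum_{i<k}i(1-\frac1k)^{k-1-i}=k^2(1-\frac1k)^k$ and $\xi\le\gamma$, we get
$$\Phi_k\ge\big(1-(1-\tfrac1k)^k\big)a+(1-\tfrac1k)^{k-1}b-\gamma(a+b)-k\zeta .$$
The coefficients of $a$ and $b$ are at least $1-1/e$ and $1/e$.

In line 2, the deletion loses at most $(f(T)+2d(T))/k'$ in expectation. We have $(1-q)^{k-k'+1}\le\gamma$ and $\frac{k'-1}{k-1}\ge1-2\gamma$. By Lemma 5.2, the insertion gains at least $\frac1k[(1-3\gamma)(a+b)-f(T)]-\zeta$ in expectation. So the new set $T'$ satisfies
$$\mathbb E[\phi(T')\mid T]\ge\big(1-\tfrac2{k'}\big)\phi(T)+\tfrac{1-3\gamma}k(a+b)-\zeta .$$
Iterating yields $\mathbb E\,\phi(T)\ge\frac12(1-\gamma)^2(1-3\gamma)(a+b)-k\zeta$. Line 3 obtains the better of the two bounds, up to $O(\Delta/\varepsilon_0)$. ∎

### 6.2 Matroid Constraints

*Proof.* For $k\le2$, run the exponential mechanism over all bases. For $k\ge3$, we apply the potential of Filmus and Ward [16] to the whole objective. For a set function $F$, let
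$$\widehat F(S)=\int_0^1\frac{e^{z-1}}z\,\mathbb E F(S_z)\,dz,$$
where $S_z$ keeps each element of $S$ independently with probability $z$.

For a base $S$, take a bijection $\sigma:S\to O$ that fixes $S\cap O$ and makes every $S-v+\sigma(v)$ a base [17]. Write $\Gamma(F)=\sum_{v\in S}[F(S-v+\sigma(v))-F(S)]$. We use three known inequalities, the first two from [2] and the third from [16]:
$$\Gamma(f)\ge a-2f(S),\qquad\Gamma(d)\ge b-2d(S),\qquad\Gamma(\widehat f)\ge\big(1-\tfrac1e\big)a-f(S).$$
Since $\mathbb E\,d(S_z)=z^2d(S)$, we have $\widehat d=d/e$. Hence $\Gamma(\Psi)\ge A-\phi(S)$ for both choices
$$(\Psi,A)=\big(\phi/2,\ \tfrac{a+b}2\big),\qquad(\Psi,A)=\big(\widehat\phi,\ (1-\tfrac1e)a+\tfrac be\big).$$

Each $\Psi(S)$ is a nonnegative, data-independent combination of values of $\phi$ on nonempty subsets of $S$. Its total weight is at most $\int_0^1\frac{1-(1-z)^k}zdz=H_k$, the harmonic number.

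Start from a public base. In each round, consider the current base and its feasible swaps, at most $nk$ candidates in all. Estimate $\Psi$ on each from $\lceil nk^3H_k^2/\gamma^2\rceil$ sampled subsets. By the variance bound, the expected largest error is at most $\gamma\,\mathrm{OPT}/k$. For fixed samples, the estimates have sensitivity $H_k\Delta$. Move to a candidate chosen by the exponential mechanism. The expected increase in $\Psi$ is at least
$$\tfrac1k\big(A-\mathbb E\,\phi(S)-2\gamma\,\mathrm{OPT}\big)-O(H_k\Delta\log n/\varepsilon_0).$$

Sum over $\lceil kH_k/\gamma\rceil$ rounds and use $0\le\Psi\le H_k\mathrm{OPT}$. The base at the start of a uniformly random round has expected value at least $A-3\gamma\,\mathrm{OPT}-O(kH_k\Delta\log n/\varepsilon_0)$. Run this for both potentials and privately select the better output. Composition completes the proof. ∎

## 7 Lower Bound for All Private Algorithms

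**Theorem 7.1.** *For every $\gamma\in(0,1)$ there are $c,C>0$ such that the following holds for all large $k$ and $n=Ck$. Let $\mathcal A$ output at most $k$ elements after at most $2^{ck}$ calls to $f_D$ and $d_D$ on arbitrary sets. Suppose that $\mathcal A$ is $(ck,\gamma)$-DP on every family of sensitivity zero. Then for each $M>0$ there are instances from such families, with $\mathrm{OPT}\le3M$ and a feasible set $O$, of both kinds below.*

1. *The distance is an $\ell_1$ distance, $f(O),d(O)\ge(1-\gamma)M$, and $\mathbb E\,\phi(\mathcal A)\le(1+4\gamma)M$.*
2. *$d(O)\ge(1-\gamma)M$ and $\mathbb E\,\phi(\mathcal A)\le(\frac12+4\gamma)M$.*

Letting $M\to\infty$ and then $\gamma\to0$ gives $\alpha+\beta\le1$ and $\beta\le1/2$. The bound $\alpha\le1-1/e$ holds already for $d=0$ and without privacy [11, 12]. Thus Theorem 7.1 completes the proof of Theorem 1.2.

We construct two decompositions of one objective. The ground set has layers $B_0,B_1,\dots,B_{2L}$ of rapidly decreasing size, and a good solution must use many elements outside $B_0$. One decomposition conceals each odd layer inside its predecessor, and the other conceals each even layer. Either allows a non-private algorithm to find a good solution. A private algorithm must behave alike on both, and can therefore use neither kind of layer.

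### 7.1 A Function That Hides Either Parity

For $\pi\in\{0,1\}$, call an index $i\in\{1,\dots,2L\}$ *$\pi$-hidden* if $i\equiv\pi\pmod2$. Put $i^\pi=i-1$ for hidden $i$, and $i^\pi=i$ otherwise. For $y\in\mathbb R_+^{\{0,\dots,2L\}}$, define:

- $y^\pi$, obtained by moving the mass of each coordinate $i$ to $i^\pi$;
- $Y_\pi$, the total mass on $\pi$-hidden coordinates;
- $x_j=\sum_{i\ge j}y_i$, so that $x_1=Y_0+Y_1$.

Set
$$H_{ij}=\frac1L\Big(\Big\lfloor\frac{i+j}2\Big\rfloor-L\Big)_+,\qquad Q(y)=\frac12\sum_{i,j}H_{ij}y_iy_j .$$

**Lemma 7.2.** *There is an absolute constant $C_0\ge1$ with the following property. For every $L$ there is $\lambda\in(0,1)$ such that, for every $k$ and $\ell=\lambda k$, some smooth function $Z$ satisfies:*

1. *$Z(y)=0$ if $x_1\le3\ell$;*
2. *for each $\pi$, $Z(y)=Z(y^\pi)$ if $Y_\pi\le\ell$;*
3. *$\partial_i\partial_jZ\le H_{ij}+C_0/L$ and $|\partial_i(Z-Q)|\le k/L$ for all $i,j$.*

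*Proof.* Let $R_\pi(y)=Q(y^\pi)-Q(y)$. Suppose that exactly one of $i,j$ is $\pi$-hidden. Either the other index is $0$, whose row of $H$ vanishes, or $i+j$ is odd. In both cases $H_{i^\pi j^\pi}=H_{ij}$. So $R_\pi$ is a quadratic form in the hidden coordinates alone, with coefficients $O(1/L)$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define
$$\widetilde Q=Q+\chi(Y_0)R_0+\chi(Y_1)R_1,\qquad \Xi=\prod_{j=1}^{2L}\chi\Big(\frac{x_j}{3^{2L+1-j}}\Big),\qquad Z_1=(1-\Xi)\widetilde Q .$$
Each $\chi(Y_\pi)R_\pi$ is supported on $Y_\pi\le2$. Hence the first and second partial derivatives of $\widetilde Q-Q$ are $O(1/L)$, with an absolute constant.

We have $\Xi=1$ and $Z_1=0$ for $x_1\le3$. We have $Z_1=\widetilde Q$ for $x_1\ge K:=2\cdot9^L$. None of these functions depends on $y_0$. By compactness, all first and second partials of $Z_1-Q$ are therefore bounded by some $C_1=C_1(L)\ge1$.

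*Invariance.* Suppose that $Y_\pi\le1$, and let $j$ be hidden. If $j=2L$, its factor in $\Xi$ equals $1$. If $j<2L$ and factor $j+1$ is nonzero, then
$$x_j\le1+2\cdot3^{2L-j}\le3^{2L+1-j},$$
so factor $j$ again equals $1$. Thus $\Xi$ is the product of its non-hidden factors. The same holds at $y^\pi$, and the non-hidden sums $x_j$ are unchanged there. Hence $\Xi(y)=\Xi(y^\pi)$.

If this value is $1$, then $Z_1$ vanishes at both points. Otherwise both points have $x_1>3$, hence $Y_{1-\pi}>2$. Then $\widetilde Q$ equals $Q(y^\pi)$ at both. In either case $Z_1(y)=Z_1(y^\pi)$.

*Averaging over scales.* Set $J=\lceil C_1L\rceil$, $\lambda=1/(C_1LK^J)$ and $\ell_m=\ell K^{m-1}$. Define
$$Z(y)=\frac1J\sum_{m=1}^J\ell_m^2\,Z_1(y/\ell_m).$$
Properties 1 and 2 hold term by term. Since $Q$ is quadratic, $|\partial_i(Z-Q)|\le C_1\ell_J\le k/L$.

At any point, at most one $m$ has $x_1/\ell_m\in[3,K]$. That term has second partials at most $H_{ij}+C_1$. Every other term has second partials that are zero or at most $H_{ij}+O(1/L)$. Since $H_{ij}\ge0$ and $C_1/J\le1/L$, property 3 follows. ∎

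### 7.2 Two Decompositions of One Objective

Choose $L$ so large that $\mu:=(C_0+1)/L\le\gamma/40$, and take an integer $R\ge6e/\lambda$. Partition $V$ into layers of sizes $|B_i|=kR^{2L-i}$, and let $O=B_{2L}$. We evaluate functions of $y$ on a set $S$ by taking $y_i=|S\cap B_i|$.

Fix $\pi$. Give each $v\in B_i$ the height $h_v=i^\pi/(2L)\in[0,1]$, and define
$$h(S)=\sum_{v\in S}h_v,\qquad G_{uv}=(h_u+h_v-1)_+,\qquad G(S)=\frac12\sum_{u\in S}\sum_{v\in S}G_{uv}.$$
For $u\in B_i$ and $v\in B_j$ we have $|G_{uv}-H_{ij}|\le1/L$. The function
$$W(S)=Z(S)+15\mu k|S|-\tfrac\mu2|S|^2$$
does not depend on $\pi$.

View $W-G$ as a function of $y$. By Lemma 7.2, all its second partials are nonpositive, so it is submodular. For $|S|\le3k$, its first partials differ from $15\mu k$ by at most $3\mu k+4k/L\le5\mu k$. Its marginals in this range therefore lie in $[10\mu k,20\mu k]$. Define
$$r(S)=\begin{cases}\min\{W(S)-G(S),\,20\mu k^2\}&|S|\le3k,\\ 20\mu k^2&|S|>3k.\end{cases}$$
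Truncation preserves monotone submodularity on sets of size at most $3k$, and $r$ is constant on sets of size at least $2k$. Checking the four sets $S,S+u,S+v,S+u+v$ shows that $r$ is monotone submodular on all of $2^V$. For feasible sets,
$$r(S)+G(S)=W(S)\le k^2.\tag{5}$$

**Instances of kind 1.** For $u\ne v$, let $d^\pi(u,v)=h_u+h_v$. This is the $\ell_1$ distance between the vectors $h_u\mathbf e_u$ and $h_v\mathbf e_v$, and $d^\pi(S)=(|S|-1)h(S)$. Let
$$F(S)=\int_0^1\Big[k^2-\big(k-|\{v\in S:h_v\ge z\}|\big)_+\big(k-|\{v\in S:h_v<1-z\}|\big)_+\Big]dz .$$
Each of the two factors is nonnegative, nonincreasing and supermodular, and so is their product. Hence $F$ is monotone submodular. For $|S|\le k$, expanding and integrating gives
$$F(S)=k|S|-|S|h(S)+2G(S).$$
Put $f^\pi=F+h+2r$. By (5), on feasible sets,
$$f^\pi(S)+d^\pi(S)=k|S|+2W(S).\tag{6}$$
All elements of $O$ have the same height $\bar h\ge1-\frac1{2L}$. Thus $f^\pi(O)\ge F(O)=\bar hk^2$ and $d^\pi(O)=\bar hk(k-1)$.

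**Instances of kind 2.** For $u\ne v$, let $d^\pi(u,v)=1+G_{uv}$. These values lie in $[1,2]$, so they form a metric. Put $f^\pi(S)=r(S)+\frac12\sum_{v\in S}G_{vv}$. On feasible sets,
$$f^\pi(S)+d^\pi(S)=\tbinom{|S|}2+W(S).\tag{7}$$
Again $d^\pi(O)=\bar hk(k-1)$.

### 7.3 Privacy Rules Out Both Parities

*Proof of Theorem 7.1.* Choose the layers uniformly at random. Let records be bits, and give a dataset the instance $(f^\pi,d^\pi)$, where $\pi$ is the parity of its sum. By (6) and (7), this family has sensitivity zero. Fix neighbors $D^0,D^1$ of the two parities.

Run $\mathcal A$ on $D^\pi$. Condition on its coins and on the heights. The heights reveal only the unions $B_{i-1}\cup B_i$ for hidden $i$, and the remaining layers. Each hidden layer is an independent uniform subset of its union, of density less than $1/R$. For a fixed $S$ with $|S|\le3k$, and with $j=\lceil\ell\rceil$,
$$\Pr[Y_\pi(S)>\ell]\le\binom{3k}{j}R^{-j}\le\Big(\frac{3ek}{R\ell}\Big)^{j}\le2^{-\ell}.$$

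The metric depends only on the heights. Define a reference oracle for $f^\pi$ by replacing $Z(y)$ with $Z(y^\pi)$. It also depends only on the heights. By Lemma 7.2, it agrees with the true oracle whenever $Y_\pi(S)\le\ell$ or $|S|>3k$.

In the run with the reference oracle, the queries and the output are fixed. A union bound over these sets gives
$$\Pr[Y_\pi(\mathcal A(D^\pi))>\ell]\le\nu:=(2^{ck}+1)2^{-\ell}.\tag{8}$$

Apply privacy for each fixed choice of layers, and then average. This gives
$$\Pr[Y_0(\mathcal A(D^1))>\ell]\le e^{ck}\nu+\gamma .$$
So, except with probability $(1+e^{ck})\nu+\gamma$, the output on $D^1$ has both $Y_0\le\ell$ and $Y_1\le\ell$. In that case $Z=0$ and $W\le15\mu k^2$.

Take $c=\lambda/4$, so that $(1+e^{ck})\nu\to0$. With (5), we get $\mathbb E\,W(\mathcal A(D^1))\le2\gamma k^2$ for large $k$. Some fixed choice of layers satisfies the same bound. The argument is unchanged if all instances are first multiplied by $M/k^2$. Equations (6) and (7) then give both claims. ∎

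An algorithm that queries only $\phi$ on feasible sets behaves identically on $D^0$ and $D^1$. Theorem 1.2 therefore describes these algorithms too, even when privacy is not required.

One might try to evade the bound by evaluating the oracles on other datasets, such as a fixed public one or subsamples of the input. The next statement excludes this. Its proof plants a few special records, in the spirit of lower bounds for black-box privacy [18].

**Corollary 7.3.** *Let $1\le t\le ck$ be an integer, and let datasets have $m\ge2t$ records. Suppose that $\mathcal A$ makes at most $\gamma2^t$ calls, to the oracles of any datasets it chooses. If it is $(1,\gamma e^{-2t})$-DP on all families of sensitivity $\Delta$, then the conclusions of Theorem 7.1 hold for such families, with $M=m\Delta/6$ and with $6\gamma$ in place of $4\gamma$.*

*Proof.* Draw $m$ ordinary and $t$ special records, distinct and uniform, from a very large domain. For a dataset $D'$, let $N(D')$ count the distinct drawn records in it. Let $\pi=1$ exactly when it contains a special record. Give $D'$ the instance $(f^\pi,d^\pi)$ multiplied by $\Delta(N(D')-m/2)_+/(3k^2)$. This family has sensitivity $\Delta$.

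Let $D^0$ consist of the ordinary records. Form $D^1$ by replacing $t$ random ones with the special records. As the domain grows, the probability that $\mathcal A$ names a drawn record outside its input tends to zero. So on $D^0$ it sees only decomposition 0.

On $D^1$, compare with a run that answers every call using decomposition 1. In that run, the special records form a uniform $t$-subset of the input. A queried dataset with nonzero multiplier contains more than half of the input, so it avoids them all with probability at most $2^{-t}$. The two runs thus differ with probability at most $\gamma+o(1)$.

Hence (8) holds with an extra $o(1)$ for $\pi=0$ and an extra $\gamma+o(1)$ for $\pi=1$. Applying privacy along the $t$ replacements makes the two outputs $(t,\gamma)$-indistinguishable. The preceding proof now gives $\mathbb E\,W\le3\gamma k^2$. ∎

## 8 Conclusion and Limitations

We determined the trade-off between relevance and diversity for query-efficient private MSD, and the limiting ratio of plain greedy. For $\ell_1$ distances, efficiency alone permits ratio $1-1/e$ and privacy alone permits ratio $1$, while the two together permit exactly $1/2$.

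The lower bound concerns objectives that are stable on feasible sets. It does not apply when $d$ is public or when both summands have low sensitivity, and it leaves open the case in which $\phi$ is stable on every subset of $V$. The ratio of plain greedy involves no sensitivity assumption. We have not optimized the additive error in Theorem 6.1, nor determined $\rho_k$ for each fixed $k$.
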